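\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\def\ci{\!\perp\!}
\def\nci{\!\not\perp\!}
\def\sd{\mathbin{\triangle}}

\begin{document}

\title{The Least Number of Dependencies\\ behind a Connected Covariance Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pe\~na gave a graphical criterion for reading dependencies from the covariance graph of a weakly transitive compositional graphoid, such as a regular Gaussian distribution. We determine how many dependencies such a graphoid must have, whether or not they can be read. Suppose that the graph is connected and has $N$ nodes. Then there are at least $(N-2)2^{N-1}+1$ conditional dependencies between single variables, with equality exactly for the models defined by a path. There are at least $(3\cdot 4^{N-1}-4\cdot 3^{N-1}+2^{N-1})/2$ conditional dependencies between sets of variables, with equality for $N\geq 5$ exactly for the models defined by a star. Each bound is attained by a Gaussian distribution for which the criterion reads every dependence. Each is also attained by one for which no sound criterion reads more than an exponentially small fraction of them.
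\end{abstract}

\noindent\emph{Keywords:} concentration graphs, covariance graphs, gaussoids, weak transitivity.

\section{Introduction}\label{sec:intro}

A covariance graph has a node for each random variable and an edge for each pair of variables that is marginally dependent \citep{CoxWermuth1993}. Independencies can be read from it by the criterion in \citep{Kauermann1996,BanerjeeRichardson2003}. \citet{Pena2013} showed that dependencies can be read from it as well, provided that the distribution is a WTC graphoid, i.e.\ a graphoid with weak transitivity and composition. His criterion finds every dependence when the graph is a forest, but only the marginal ones when the graph is complete. In this paper, we ask how many dependencies are guaranteed to exist, including those that the graph does not locate. For a WTC graphoid with a connected covariance graph on $N$ nodes, we prove the following.
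\begin{itemize}
\item At least $(N-2)2^{N-1}+1$ dependencies hold between two single variables. Equality holds exactly for the models defined by a path, e.g.\ for a Gaussian Markov chain (Theorem \ref{the:pairs}).
\item At least $(3\cdot 4^{N-1}-4\cdot 3^{N-1}+2^{N-1})/2$ dependencies hold between two sets of variables. This is asymptotically three quarters of all the statements. For $N\geq 5$, equality holds exactly for the models defined by a star (Theorem \ref{the:sets}).
\end{itemize}
Thus the model with the fewest dependencies changes when we pass from single variables to sets. For comparison, on a complete graph Pe\~na's criterion reads $\binom{N}{2}$ dependencies of the first kind and fewer than $3^N$ of the second.

Criteria for reading dependencies are also available for concentration graphs \citep{Bouckaert1995,Penaetal2009} and for some graphs with both kinds of edges \citep{Pena2014}. These works identify individual dependencies and do not count them. The results closest to ours are Corollaries 5.1 and 5.2 in \citep{Pena2013}, which extend results of \citet{MaloucheRajaratnam2009} on Gaussian distributions. The first says that a WTC graphoid is faithful to its covariance graph if that graph is a forest; see \citep{Beckeretal2000} for concentration trees. The second says, among other things, that the covariance and concentration graphs have the same connected components. The pairwise statements of WTC graphoids have also been studied under the name of gaussoids \citep{LnenickaMatus2007}. Gaussoids have been enumerated for small $N$ \citep{Boegeetal2019}, and their number has been bounded for large $N$ \citep{BoegeKahle2020}. From the last two works we borrow the view of a pairwise statement as a square of the $N$-cube, whose symmetries preserve the gaussoid axioms. These symmetries and Pe\~na's second corollary give a lower bound of $(N-1)2^{N-2}$ pairwise dependencies, which is about half the true minimum. We know of no earlier sharp bound for either count. The proof of our second bound uses the signed adjacency matrix of the cube from \citep{Huang2019}.

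Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:wtc} describes a WTC graphoid by a family of graphs that runs from its covariance graph to its concentration graph. Sections \ref{sec:pairs} and \ref{sec:sets} prove the two bounds. Section \ref{sec:reading} compares them with what can be read, and Section \ref{sec:discussion} discusses the assumptions. Appendix A gives a topological explanation of the first bound.

\section{Preliminaries}\label{sec:preliminaries}

Let $V=\{1,\ldots,N\}$. We follow the notation in \citep{Pena2013}. In particular, juxtaposition denotes union and is evaluated before set difference, and a node is identified with the set that contains only it. We write $\sd$ for symmetric difference. All graphs are undirected. The subgraph of $G$ induced by $W$ is $G_W$, and $G-C$ is short for $G_{V\setminus C}$. A node $C$ of a connected graph $G$ is a \emph{cut node} if $G-C$ is disconnected. A path is \emph{induced} if its only adjacent nodes are the consecutive ones.

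A \emph{statement} is a triple $(X,Y|Z)$ of disjoint subsets of $V$ with $X$ and $Y$ non-empty. We count $(X,Y|Z)$ and $(Y,X|Z)$ as the same statement. It is \emph{pairwise} if $|X|=|Y|=1$. There are $\binom{N}{2}2^{N-2}$ pairwise statements, and the number of all statements is
\[
t(N)=(4^N-2\cdot 3^N+2^N)/2 .
\]
An \emph{independence model} $p$ declares each statement to be an independence, written $X\ci_p Y|Z$, or a dependence, written $X\nci_p Y|Z$. By convention, $X\ci_p Y|Z$ if $X$ or $Y$ is empty. The model is a \emph{WTC graphoid} if it has the following properties for all disjoint $X,Y,Z,W\subseteq V$ and all nodes $C\notin XYZ$.
\begin{itemize}
\item Decomposition and weak union: $X\ci_p YW|Z$ implies $X\ci_p Y|Z$ and $X\ci_p Y|ZW$.
\item Contraction: $X\ci_p Y|ZW$ and $X\ci_p W|Z$ imply $X\ci_p YW|Z$.
\item Intersection: $X\ci_p Y|ZW$ and $X\ci_p W|ZY$ imply $X\ci_p YW|Z$.
\item Composition: $X\ci_p Y|Z$ and $X\ci_p W|Z$ imply $X\ci_p YW|Z$.
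\item Weak transitivity: $X\ci_p Y|Z$ and $X\ci_p Y|ZC$ imply $X\ci_p C|Z$ or $C\ci_p Y|Z$.
\end{itemize}
The conditional independencies of a regular Gaussian distribution form a WTC graphoid \citep{Studeny2005}. Our lower bounds do not require $p$ to come from a distribution.

Two nodes $A$ and $B$ are adjacent in the \emph{covariance graph} $G$ of $p$ if $A\nci_p B|\emptyset$. They are adjacent in its \emph{concentration graph} $H$ if $A\nci_p B|V\setminus AB$. We call $p$ \emph{connected} if $G$ is connected. Every graph is the covariance graph of some regular Gaussian distribution and the concentration graph of another. To get them, add a small positive multiple of the adjacency matrix to the identity, and use the result as the covariance matrix or as its inverse.

The following is the criterion in \citep[Definition 5.1]{Pena2013}.

\begin{definition}\label{def:criterion}
A statement $(X,Y|Z)$ is read from $G$ if some $A\in X$ and $B\in Y$ are joined by exactly one path in $G_{ABZ}$.
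\end{definition}

A criterion is \emph{sound} if each statement that it reads from $G$ is a dependence in every WTC graphoid with covariance graph $G$. The criterion above is sound \citep[Theorem 5.1]{Pena2013}.

\section{WTC Graphoids as Families of Graphs}\label{sec:wtc}

In this section, $p$ is any WTC graphoid. We attach a graph to each subset of $V$ and show how these graphs constrain one another.

\begin{definition}
For $S\subseteq V$, let $G^S$ be the graph over $V$ in which $A$ and $B$ are adjacent iff $A\nci_p B|S\setminus AB$.
\end{definition}

So $G^\emptyset=G$ and $G^V=H$. In the Gaussian case, $G^S$ is the zero pattern of the covariance matrix after partial inversion on $S$ \citep{Wermuthetal2006}. Passing from $G^S$ to $G^{S\sd C}$ is called \emph{flipping} the node $C$. The first two parts of the next lemma are the gaussoid axioms in graphical form.

\begin{lemma}\label{lem:flip}
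Let $S\subseteq V$, and let $A$, $B$ and $C$ be nodes with $A\neq B$.
\begin{itemize}
\item[(a)] If $C$ is not a common neighbor of $A$ and $B$ in $G^S$, then flipping $C$ does not change whether $A$ and $B$ are adjacent. In particular, it does not change the neighbors of $C$.
\item[(b)] If $C$ is a common neighbor of $A$ and $B$ in $G^S$, then $A$ and $B$ are adjacent in at least one of $G^S$ and $G^{S\sd C}$.
\item[(c)] If $v_0,v_1,v_2,\ldots,v_k$ is an induced path in $G^S$ with $k\geq 2$, then $v_0,v_2,\ldots,v_k$ is an induced path in $G^{S\sd v_1}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $C\in AB$, then flipping $C$ leaves $S\setminus AB$ unchanged. So let $C\notin AB$, put $K=S\setminus ABC$, and consider the two lists
\[
A\ci_p B|K,\quad A\ci_p B|KC \qquad\text{and}\qquad A\ci_p C|K,\quad A\ci_p C|KB .
\]
Any member of the first list together with any member of the second implies $A\ci_p BC|K$, by composition, contraction or intersection. This in turn implies all four members, by decomposition and weak union. The first list describes the pair $A,B$ before and after the flip, in some order.

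For (a), we may assume that $C$ is not adjacent to $A$ in $G^S$. Then a member of the second list holds, so the two members of the first list are equivalent.

For (b), suppose that both members of the first list hold. By weak transitivity, and after exchanging $A$ and $B$ if necessary, $A\ci_p C|K$. Then both members of the second list hold, so $C$ is not adjacent to $A$ in $G^S$.

For (c), the only neighbors of $v_1$ on the path are $v_0$ and $v_2$. They become adjacent by (b), and no other pair on the path is affected by (a).
\end{proof}

\begin{lemma}\label{lem:components}
Let $S,W\subseteq V$, and let $X,Y\subseteq V$ be disjoint.
\begin{itemize}
\item[(a)] The partition of $W$ into the connected components of $G^S_W$ depends on $S$ only through $S\setminus W$.
\item[(b)] $X\ci_p Y|S\setminus XY$ iff $G^S$ has no edge between $X$ and $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Flipping a node $C\in W$ only affects edges between neighbors of $C$, and these stay connected through $C$. This proves (a).

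The forward implication in (b) follows from decomposition and weak union. Conversely, suppose that $G^S$ has no edge between $X$ and $Y$, and let $Z=S\setminus XY$. By (a) with $W=XY$, neither has $G^Z$. Thus $A\ci_p B|Z$ for all $A\in X$ and $B\in Y$, and composition gives $X\ci_p Y|Z$.
\end{proof}

Part (a) extends the first claim of \citep[Corollary 5.2]{Pena2013}. It shows that if $p$ is connected, then so is every $G^S$.

Our inductions remove one node at a time, using minors in the sense of \citep{Matus1997}. For a node $E$, define two models over $V\setminus E$. In the first, $(X,Y|Z)$ is an independence iff $X\ci_p Y|Z$. In the second, it is an independence iff $X\ci_p Y|ZE$. Both inherit the WTC graphoid properties. Their families of graphs are the graphs $G^S-E$ with $E\notin S$ and with $E\in S$, respectively. We call $E$ \emph{removable} if both minors are connected, that is, if $G^S-E$ is connected for every $S$.

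\begin{lemma}\label{lem:removable}
Let $p$ be connected with $N\geq 2$, and let $R$ be the set of cut nodes of $H$.
\begin{itemize}
\item[(a)] For any two nodes $A$ and $B$, there is a set $Z$ such that $A\nci_p B|Z$.
\item[(b)] If $C$ is a cut node of some $G^S$, then $G^S-C$ and $G^R-C$ have the same connected components.
\item[(c)] The removable nodes are exactly the nodes that are not cut nodes of $G^R$. There are at least two of them.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Lemma \ref{lem:flip}(c) repeatedly to a shortest path between $A$ and $B$ in $G$.

For (b), note that $G^S-C$ has at least two components and that each contains a neighbor of $C$. By Lemma \ref{lem:flip}(b), neighbors of $C$ from different components are adjacent in $G^{S\sd C}$. Hence all the neighbors of $C$ lie in one component of $G^{S\sd C}-C$, and so $C$ is not a cut node of the connected graph $G^{S\sd C}$. By Lemma \ref{lem:components}(a), the components of $G^{S'}-C$ depend only on whether $C\in S'$. Thus $C$ is a cut node of $G^{S'}$ iff $S'$ and $S$ agree on $C$. Taking $S'=V$ shows that $C\in R$ iff $C\in S$, and (b) follows.

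The first claim in (c) follows from (b). For the second, take two leaves of a spanning tree of $G^R$.
\end{proof}

The proof of (b) shows that one of the two minors at any node is connected. This is analogous to a theorem of \citet{Tutte1966} on matroids. We now introduce the models that attain our bounds.

\begin{definition}
Let $T$ be a tree over $V$ and let $R\subseteq V$. In the model of $(T,R)$, a statement $(X,Y|Z)$ is a dependence iff, for some $A\in X$ and $B\in Y$, all the inner nodes of the path between $A$ and $B$ in $T$ belong to $Z\sd R$. We speak of a path model if $T$ is a path, and of a star model if $T$ is a star.
\end{definition}

A node in $R$ blocks paths when it is conditioned on, and a node outside $R$ blocks them when it is not. So $R=\emptyset$ means faithfulness to $T$ as a covariance graph, and $R=V$ means faithfulness to $T$ as a concentration graph. The next lemma is known for these two choices \citep{Beckeretal2000,Pena2013}.

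\begin{lemma}\label{lem:tree}
If $G^R$ is a tree $T$ for some $R\subseteq V$, then $p$ is the model of $(T,R)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:components}(b) with $S=Z$, it suffices to consider a pairwise statement $(A,B|Z)$. We pass from $G^R$ to $G^Z$ by flipping the nodes in $Z\sd R$. Let $P$ be the path between $A$ and $B$ in $T$. If an inner node $C$ of $P$ is not flipped, then $A$ and $B$ lie in different components of $G^Z-C$ by Lemma \ref{lem:components}(a). Hence $A\ci_p B|Z$.

Suppose that all the inner nodes of $P$ are flipped. Deleting the edges of $P$ from $T$ splits $V$ into classes, one for each node of $P$. Perform the flips outside $P$ first. A node outside $P$ has all its neighbors in its own class, so these flips never alter an adjacency between different classes. Thus $P$ remains an induced path. Next, flip the inner nodes of $P$ in order, which makes $A$ and $B$ adjacent by Lemma \ref{lem:flip}(c). Flipping $A$ or $B$ does not undo this, so $A\nci_p B|Z$.
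\end{proof}

In particular, the models of $(T,\emptyset)$ and $(T,V)$ come from regular Gaussian distributions.

\section{Counting Pairwise Dependencies}\label{sec:pairs}

We begin with a weighted bound. At $\pi=0$ and $\pi=1$, it says that $G$ and $H$ have at least $N-1$ edges. At $\pi=1/2$, it counts all the pairwise dependencies equally.

\begin{theorem}\label{the:weighted}
Let $p$ be a connected WTC graphoid. Let $S$ contain each node independently with probability $\pi$, and put $q=\min(\pi,1-\pi)$. Then the expected number of edges of $G^S$ is at least
\[
\sum_{j=1}^{N-1}(N-j)\,q^{j-1}.
\]
For every $N$ and $\pi$, some regular Gaussian distribution attains the bound.
\end{theorem}

\begin{proof}
We first show by induction on $N$ that every node $A$ satisfies
\begin{equation}\label{eq:degree}
\mathbb{E}\,[\deg_{G^S}(A)]\;\geq\;\sum_{j=1}^{N-1}q^{j-1}.
\end{equation}
This is trivial for $N=1$. For $N\geq 2$, choose a removable node $E\neq A$ by Lemma \ref{lem:removable}(c). Given whether $E\in S$, the graph $G^S-E$ is the corresponding random graph of a connected minor. So the expected degree of $A$ in $G^S-E$ is at least $\sum_{j=1}^{N-2}q^{j-1}$. By Lemma \ref{lem:removable}(a), some value of $S\setminus AE$ makes $A$ and $E$ adjacent, and this value has probability at least $q^{N-2}$. Adding the two contributions gives (\ref{eq:degree}).

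We now prove the theorem by a second induction, whose case $N=1$ is again trivial. Let $A$ be removable. The expected number of edges of $G^S-A$ is at least $\sum_{j=1}^{N-2}(N-1-j)q^{j-1}$. Adding (\ref{eq:degree}) gives the bound.

Finally, let $T$ be a path. Take the model of $(T,\emptyset)$ if $\pi\leq 1/2$, and that of $(T,V)$ otherwise. There are $N-j$ pairs at distance $j$ in $T$, and each is adjacent in $G^S$ with probability $q^{j-1}$.
\end{proof}

\begin{theorem}\label{the:pairs}
A connected WTC graphoid has at least $(N-2)2^{N-1}+1$ pairwise dependencies. Equality holds iff it is a path model.
\end{theorem}

\begin{proof}
Each pairwise dependence appears as an edge in exactly four of the $2^N$ graphs $G^S$. By Theorem \ref{the:weighted} with $\pi=1/2$, the number of pairwise dependencies is therefore at least
\[
\sum_{j=1}^{N-1}(N-j)2^{N-1-j}=(N-2)2^{N-1}+1 .
\]
In a path model, two nodes at distance $j$ are dependent given exactly $2^{N-1-j}$ sets, so equality holds.

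Conversely, suppose that equality holds. We may assume that $N\geq 3$. The second induction above can start with any removable node $A$, so (\ref{eq:degree}) is tight for all such nodes. The first induction can start with any removable node $E\neq A$. It follows that any two removable nodes are dependent given exactly one set.

Suppose that $A$, $B$ and $C$ are three removable nodes. Let $Z$ be the only set with $A\nci_p B|Z$, and let $S=Z\sd C$. Then $A$ and $B$ are adjacent in $G^Z$ but not in $G^S$. By Lemma \ref{lem:flip}(a), $C$ is adjacent to $B$ in $G^Z$, and hence in $G^S$. Since $A$ is not adjacent to $B$ in $G^S$, the edge between $B$ and $C$ survives in $G^{S\sd A}$. So $B$ and $C$ are dependent given two different sets, which is a contradiction.

Let $R$ be as in Lemma \ref{lem:removable}. We have shown that only two nodes of $G^R$ are not cut nodes. Hence $G^R$ is not a cycle. It has no node of degree three or more either, because it would then have a spanning tree with at least three leaves. Thus $G^R$ is a path, and Lemma \ref{lem:tree} applies.
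\end{proof}

For a regular Gaussian distribution with covariance matrix $\Sigma$, we have $A\ci_p B|Z$ iff $\det\Sigma_{AZ,BZ}=0$. So the theorem also says that an irreducible positive definite matrix of order $N$ has at least $(N-2)2^{N-1}+1$ non-zero almost-principal minors, counted up to transposition. Irreducible tridiagonal positive definite matrices have exactly that many.

\section{Counting All the Dependencies}\label{sec:sets}

We now turn to statements between sets. The induction is again on a removable node, but the contribution of that node can be too small in an individual graph $G^S$. We overcome this by treating the graphs two at a time, with the help of the following lemma.

\begin{lemma}\label{lem:matching}
Let $p$ be a connected WTC graphoid with $N\geq 2$, and let $E$ be a node. Then the subsets of $V$ can be partitioned into pairs $\{S,S\sd F\}$, where in each pair $F$ is a neighbor of $E$ in $G^S$ and in $G^{S\sd F}$.
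\end{lemma}

\begin{proof}
Let $D(S)$ be the set of neighbors of $E$ in $G^S$, which is never empty. Since $D(S\sd E)=D(S)$, it suffices to pair up the subsets of $V\setminus E$. For $F\neq E$, Lemma \ref{lem:flip}(a) gives
\begin{equation}\label{eq:neighbors}
F\in D(S)\Leftrightarrow F\in D(S\sd F),\qquad F\notin D(S)\Rightarrow D(S\sd F)=D(S).
\end{equation}
Put $n=N-1$. Following \citep{Huang2019}, let $M$ be the symmetric matrix indexed by the subsets of $V\setminus E$ whose non-zero entries are
\[
M_{S,S\sd F}=(-1)^{|\{C\in S\,:\,C<F\}|},\qquad F\in V\setminus E .
\]
For $F\neq F'$, the two routes from $S$ to $S\sd F\sd F'$ have opposite signs. Hence $M^2=nI$.

Write $M=L+K$, where $L$ keeps the entries with $F\in D(S)$ and $K$ keeps the others. Both are symmetric by (\ref{eq:neighbors}). Also by (\ref{eq:neighbors}), each of the two routes from $S$ to $S\sd F\sd F'$ uses only entries of $K$ iff $F,F'\notin D(S)$. So the routes cancel in $K^2$ too, and $K^2$ is diagonal with entries $n-|D(S)|\leq n-1$. Consequently, $\|Kx\|<\|Mx\|$ for all $x\neq 0$, and $L=M-K$ is non-singular.

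A non-zero term in the expansion of $\det L$ gives a permutation $\sigma$ such that $L_{S,\sigma(S)}\neq 0$ for all $S$. It maps the sets of even size bijectively onto those of odd size. The pairs $\{S,\sigma(S)\}$ with $|S|$ even are as required.
\end{proof}

\begin{theorem}\label{the:sets}
A connected WTC graphoid has at least
\[
t(N)-t(N-1)=(3\cdot 4^{N-1}-4\cdot 3^{N-1}+2^{N-1})/2
\]
dependencies. Star models attain the bound. For $N\geq 5$, no other model does.
\end{theorem}

\begin{proof}
In the model of a star with center $C$, a statement $(X,Y|Z)$ is an independence iff $C\notin XY$ and $C\notin Z\sd R$. This fixes the role of $C$, so there are $t(N-1)$ independencies and the bound is attained.

For the lower bound, let $S$ be a uniformly random subset of $V$. Independently of $S$ and of the other nodes, put each node in $X$ with probability $1/4$, in $Y$ with probability $1/4$, and in neither with probability $1/2$. Then $(X,Y,S\setminus XY)$ is uniform over the $4^N$ ordered triples of disjoint sets. Let $\delta(p)$ be the probability that $G^S$ has an edge between $X$ and $Y$. By Lemma \ref{lem:components}(b), $p$ has $4^N\delta(p)/2$ dependencies. So we have to prove that
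\[
\delta(p)\;\geq\;\delta_N:=\tfrac34-\left(\tfrac34\right)^{N-1}+2^{-N-1}.
\]
We use induction on $N$, starting from $\delta_1=0$.

Let $N\geq 2$ and let $E$ be removable. Put $n=N-1$, $\theta=2/3$, $X'=X\setminus E$ and $Y'=Y\setminus E$. For fixed $S$, let $r(S)$ be the probability that, in $G^S$, the node $E$ has a neighbor in $Y'$ and there is no edge between $X'$ and $Y'$.

The probability of an edge between $X'$ and $Y'$ is the average of $\delta$ over the two minors at $E$, so it is at least $\delta_{N-1}$. If there is no such edge, then an edge between $X$ and $Y$ must have $E$ as an end. The cases $E\in X$ and $E\in Y$ are symmetric and have probability $1/4$ each. Therefore
\begin{equation}\label{eq:step}
\delta(p)\;\geq\;\delta_{N-1}+\tfrac12\,\mathbb{E}[r(S)].
\end{equation}

Consider a pair $\{S,S'\}$ from Lemma \ref{lem:matching}, with $S'=S\sd F$. Let $d$ and $d'$ be the degrees of $E$ in $G^S$ and $G^{S'}$. Let $P$ consist of $F$ and its neighbors other than $E$. This set is the same in both graphs, and we denote its size by $m$. By Lemma \ref{lem:flip}(b), each node in $P\setminus F$ is adjacent to $E$ in at least one of the two graphs. Since $F$ is adjacent to $E$ in both,
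\[
m\leq d+d'-1 .
\]
The event that defines $r(S)$ contains the following two disjoint events.
\begin{itemize}
\item[(i)] $X'$ is empty and $Y'$ contains a neighbor of $E$. This has probability $(3/4)^n(1-\theta^d)$.
\item[(ii)] $Y'=F$, and $X'$ is non-empty and disjoint from $P$. This has probability
\[
\tfrac14\Bigl[\left(\tfrac12\right)^{m-1}\left(\tfrac34\right)^{n-m}-\left(\tfrac12\right)^{n-1}\Bigr]
=\left(\tfrac34\right)^n\frac{\theta^m-\theta^n}{2}.
\]
\end{itemize}
The same holds for $S'$ with $d'$ in place of $d$. Hence
\begin{align}
\left(\tfrac43\right)^n\bigl(r(S)+r(S')\bigr)
&\geq 2-\theta^d-\theta^{d'}+\theta^{d+d'-1}-\theta^n\notag\\
&=\tfrac43-\theta^n+\theta\,(1-\theta^{d-1})(1-\theta^{d'-1})\;\geq\;\tfrac43-\theta^n.\label{eq:pair}
\end{align}
Averaging over the pairs gives
\[
\tfrac12\,\mathbb{E}[r(S)]\;\geq\;\tfrac14\left(\tfrac34\right)^n\left(\tfrac43-\theta^n\right)
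=\tfrac14\left(\tfrac34\right)^{N-2}-2^{-N-1}=\delta_N-\delta_{N-1}.
\]
Together with (\ref{eq:step}), this completes the induction.

Finally, suppose that $N\geq 5$ and $\delta(p)=\delta_N$. Then all the inequalities above are tight for every removable node $E$. This has two consequences. First, for every $S$, the events (i) and (ii) exhaust the event that defines $r(S)$. Second, $d=1$ or $d'=1$ in (\ref{eq:pair}), so $E$ has a single neighbor $F$ in some $G^S$. Let $R$ be as in Lemma \ref{lem:removable}. Since $F$ is a cut node of that $G^S$, part (b) of the lemma shows that $F$ is also the only neighbor of $E$ in $G^R$.

Suppose that two removable nodes $E$ and $E'$ have different neighbors $F$ and $F'$ in $G^R$. These four nodes are distinct, because $F$ and $F'$ are cut nodes. Let $B$ be a fifth node. In the argument for $E$, the outcome $X'=E'$, $Y'=FB$ contributes to $r(R)$ but belongs to neither (i) nor (ii). This is a contradiction.

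So all the nodes of $G^R$ that are not cut nodes are leaves attached to one node $F$. Each component of $G^R-F$ contains such a node, namely one at the greatest distance from $F$. Hence each component is a single node, $G^R$ is a star, and Lemma \ref{lem:tree} applies.
\end{proof}

The restriction to $N\geq 5$ is needed, since for $N=4$ both the path models and the star models have nine independencies. The two bounds extend to disconnected covariance graphs as follows.

\begin{corollary}
Let the covariance graph of a WTC graphoid have connected components of sizes $N_1,\ldots,N_c$. Then the numbers of pairwise dependencies and of all dependencies are at least
\[
\sum_{i=1}^c 2^{N-N_i}\bigl((N_i-2)2^{N_i-1}+1\bigr)
\qquad\text{and}\qquad
\frac{4^N}{2}\Bigl(1-\prod_{i=1}^c(1-\delta_{N_i})\Bigr),
\]
respectively. Each bound is attained by a regular Gaussian distribution.
\end{corollary}

\begin{proof}
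By Lemma \ref{lem:components}(a), no $G^S$ has an edge between two components. By Lemma \ref{lem:flip}(a), the edges of $G^S$ inside a component $W$ depend only on $S\cap W$. So the expected numbers of edges add over the components. Moreover, in the experiment from the previous proof, the events that the individual components contain an edge between $X$ and $Y$ are independent. Now apply Theorems \ref{the:pairs} and \ref{the:sets} to each component. Equality holds when all the components are paths or all are stars, respectively.
\end{proof}

\section{Dependencies That Are Not Read}\label{sec:reading}

When $G$ is a tree, the criterion in Definition \ref{def:criterion} reads every dependence. Paths and stars therefore show that no criterion can guarantee, for all connected graphs, more dependencies than Theorems \ref{the:pairs} and \ref{the:sets} provide. The next example shows that the same numbers occur in a case where almost nothing can be read.

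\begin{example}\label{exa:complete}
Let $G$ be complete. If $Z$ contains a node $C$, then any $A,B\notin Z$ are joined in $G_{ABZ}$ both directly and through $C$. So the criterion reads exactly the statements with $Z=\emptyset$. There are $(3^N-2^{N+1}+1)/2$ of them, and $\binom N2$ are pairwise.

No sound criterion reads more, even if soundness is required only for Gaussian distributions. To see this, note that the model of $(T,V)$ has covariance graph $G$ for every tree $T$. If $T$ is a star with its center in $Z$, then $(X,Y|Z)$ is an independence in this model.

On the other hand, every WTC graphoid with covariance graph $G$ obeys Theorems \ref{the:pairs} and \ref{the:sets}, and the models of $(T,V)$ with $T$ a path or a star attain the bounds. Thus any sound criterion reads from $G$ a fraction $O(N2^{-N})$ of the pairwise dependencies and a fraction $O((3/4)^N)$ of all the dependencies, whichever WTC graphoid produced $G$.
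\end{example}

For a general graph, we have the following lower bound on the number of dependencies that the criterion misses. Recall that a bridge is an edge that lies on no cycle.

\begin{theorem}\label{the:missed}
Let $p$ be a WTC graphoid with covariance graph $G$. Let $c(W)$ and $b(W)$ be the numbers of connected components and of bridges of $G_W$. Then at least
\[
\sum_{W\subseteq V}\bigl(|W|-c(W)-b(W)\bigr)
\]
pairwise dependencies of $p$ are not read by the criterion in Definition \ref{def:criterion}. If $G$ has a cycle of length $g$, then this sum is at least $(g-1)2^{N-g}$.
\end{theorem}

\begin{proof}
The pairwise dependencies $(A,B|Z)$ with $ABZ=W$ are the edges of $G^W_W$. By Lemma \ref{lem:components}(a), this graph has $c(W)$ components. If such a dependence is read, then $A$ and $B$ are joined by exactly one path in $G_W$, and this path must consist of bridges. So the graph over $W$ formed by the edges that are read has at least $|W|-b(W)$ components. At least $|W|-b(W)-c(W)$ further edges are needed to reduce this number to $c(W)$.

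For the last claim, $|W|-c(W)-b(W)$ is the number of edges in a spanning forest of $G_W$ that are not bridges of $G_W$. If $W$ contains the cycle, then the forest can be chosen to contain $g-1$ of its edges.
\end{proof}

Hence Corollary 5.1 in \citep{Pena2013} marks the exact limit of the criterion: once $G$ has a cycle, it misses some dependencies of \emph{every} WTC graphoid with covariance graph $G$. For complete $G$, the sum equals $(N-2)2^{N-1}+1-\binom N2$, so Example \ref{exa:complete} shows that the bound is attained.

\section{Discussion}\label{sec:discussion}

We have found the least number of dependencies in a WTC graphoid with a connected covariance graph, both for pairwise and for arbitrary statements. The minimizers are the path models in the first case and, for $N\geq 5$, the star models in the second. Both bounds fail if weak transitivity or intersection is dropped, as the next example shows.

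\begin{example}
For each edge of a tree $T$, take a pair of dependent binary variables with a strictly positive distribution, independently for different edges, and give one variable to each end. Let each node stand for the vector of the variables given to it. Then $(X,Y|Z)$ is an independence iff $T$ has no edge between $X$ and $Y$. This model has covariance graph $T$ and all the properties in Section \ref{sec:preliminaries} other than weak transitivity. It has only $(N-1)2^{N-2}$ pairwise dependencies. If $T$ is a star, the fraction of all statements that are dependencies tends to $1/2$ rather than $3/4$.

Now let all the $N$ variables equal the same fair coin. This model has all the properties other than intersection, and its covariance graph is complete. Its only dependencies are those with $Z=\emptyset$.
\end{example}

Two questions remain open. The first is to find the least number of dependencies for each individual covariance graph. Our results settle this for complete graphs, and Lemma \ref{lem:tree} settles it for trees. The second concerns conditioning sets of a fixed size $k$. For a path $T$, the fraction of the pairwise statements with $|Z|=k$ that are dependencies is $2/(N-k)$ in the model of $(T,\emptyset)$ and $2/(k+2)$ in the model of $(T,V)$. We conjecture that the smaller of these is a lower bound for all connected WTC graphoids. Theorem \ref{the:weighted} only controls binomial averages over $k$.

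\section{Appendix A}

The number $(N-2)2^{N-1}+1$ in Theorem \ref{the:pairs} equals $N2^{N-1}-2^N+1$, which is the dimension of the cycle space of the $N$-cube. Here we explain this, and obtain a refinement of the bound.

Identify the subsets of $V$ with the vertices of $[0,1]^N$. For distinct nodes $A$ and $B$, let $Q(S;A,B)$ be the square face with corners $S$, $S\sd A$, $S\sd B$ and $S\sd AB$. It corresponds to the statement $(A,B|S\setminus AB)$. Let $\mathcal{K}(p)$ consist of all the vertices and edges of the cube, together with the squares that correspond to dependencies of $p$.

\begin{theorem}\label{the:homotopy}
A WTC graphoid $p$ is connected iff $\mathcal{K}(p)$ is simply connected.
\end{theorem}

\begin{proof}
Let $p$ be connected. The $2$-skeleton of the cube is simply connected, so it suffices to show that the boundary of each square $Q(S;A,B)$ is contractible in $\mathcal{K}(p)$. We use induction on the distance $k$ between $A$ and $B$ in $G^S$. If $k=1$, the square belongs to $\mathcal{K}(p)$. Otherwise, let $A,C,\ldots,B$ be a shortest path in $G^S$. The three-dimensional face through $S$ with directions $A$, $B$ and $C$ has five other squares.
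\begin{itemize}
\item The squares $Q(S;A,C)$ and $Q(S\sd B;A,C)$ belong to $\mathcal{K}(p)$. For the second, use Lemma \ref{lem:flip}(a) and the fact that $B$ is not adjacent to $A$.
\item For $Q(S;C,B)$ and $Q(S\sd A;C,B)$, the distance is at most $k-1$. Indeed, $A$ has only one neighbor on the subpath from $C$ to $B$, so flipping $A$ preserves this subpath.
\item For $Q(S\sd C;A,B)$, the distance is at most $k-1$ by Lemma \ref{lem:flip}(c).
\end{itemize}
The boundaries of these five squares are contractible in $\mathcal{K}(p)$, and hence so is the boundary of the sixth.

Conversely, let $A$ and $B$ lie in different components of $G$. By Lemma \ref{lem:components}(a), no square with directions $A$ and $B$ belongs to $\mathcal{K}(p)$. The projection on these two coordinates then maps $\mathcal{K}(p)$ into the boundary of the unit square, and it maps the boundary of $Q(\emptyset;A,B)$ homeomorphically onto it. So this cycle is not contractible.
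\end{proof}

In particular, the boundaries of the squares in $\mathcal{K}(p)$ span the cycle space of the cube when $p$ is connected. This is a second proof of the inequality in Theorem \ref{the:pairs}. It also shows that many dependencies cross every division of the variables into two groups.

\begin{corollary}
Let $p$ be a connected WTC graphoid, and let $X$ and $Y$ partition $V$. Then at least $(2^{|X|}-1)(2^{|Y|}-1)$ pairwise dependencies $(A,B|Z)$ have $A\in X$ and $B\in Y$. The bound is attained by any path model in which $X$ precedes $Y$.
\end{corollary}

\begin{proof}
Put $a=|X|$, $b=|Y|$ and $\gamma(n)=n2^{n-1}-2^n+1$. The boundaries of the squares with both directions in $X$ span a space of dimension $2^b\gamma(a)$, and those with both directions in $Y$ span one of dimension $2^a\gamma(b)$. By Theorem \ref{the:homotopy}, the number of other squares in $\mathcal{K}(p)$ is at least
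\[
\gamma(N)-2^b\gamma(a)-2^a\gamma(b)=(2^a-1)(2^b-1).
\]
In a path model as described, their number is $\sum_{1\leq i\leq a<j\leq N}2^{N-1-(j-i)}=(2^a-1)(2^b-1)$.
\end{proof}

\end{document}
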